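# Nearly $1-1/e$ of the Maximin Share for Many Submodular Agents with Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study share-based allocation of indivisible goods to agents with monotone submodular valuations. If the valuations are also *leveled*, $2/3$ of the maximin share (MMS) can be guaranteed. Without this restriction, the best published ratio is $10/27$. We show that, with many agents, arbitrarily small slack closes most of the gap. For every $\varepsilon>0$ and all large $n$, each of $n$ agents can receive a $1-1/e-\varepsilon$ fraction of her maximin share computed with $\lceil(1+\varepsilon)n\rceil$ bundles, however valuable single goods are. For fixed $\varepsilon$, the allocation is found in randomized polynomial time, and $1-1/e$ is optimal for such algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The result extends to anyprice shares with small entitlements that sum to at most $1-\varepsilon$.

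For the ordinary MMS and large $n$, the same ratio is attainable as soon as an $\varepsilon$ fraction of the agents have no good worth more than $1/e$ of their share. Whether this condition can be dropped remains open. Finally, we extend the quotas used for leveled preferences to all monotone valuations: any number of agents can reach their targets simultaneously if the expected numbers of random goods they need sum to less than $m+1$, where $m$ is the number of goods.

## 1 Introduction

The *maximin share* of Budish (2011) is the standard share-based benchmark for indivisible goods. It is the value an agent secures by dividing the goods into $n$ bundles and taking the worst one. It cannot always be given to everyone, so one relaxes either the value or the number of bundles.

Christodoulou and Christoforidis (2024) studied this benchmark under *leveled* valuations, where a larger bundle is always better. They proved that submodular leveled agents can all get $2/3$ of their MMS, and they suggested that the leveled case carries lessons for wider classes. For general submodular valuations, the best published ratio is $10/27\approx0.370$.

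Two features drive their results. First, an agent's claim is essentially a *quota* of goods, and quotas are compatible when they add up to at most the supply. Second, goods from different bundles can be recombined without changing the quota, and submodularity keeps many of the new bundles valuable. In this work we develop versions of both ideas that need no leveledness.

### 1.1 Our Contributions

Throughout, $\alpha=1-1/e\approx0.632$. We state our results for agents with entitlements $b_i$ and for the anyprice share (APS). At entitlement $1/d$, the APS is at least the maximin share with $d$ bundles. Table 1 gives a summary.

**Many submodular agents.** Our main result (Theorem 2) gives every agent an $\alpha-\varepsilon$ fraction of her APS, provided the entitlements are small and sum to at most $1-\varepsilon$. Nothing is assumed about the values of single goods. For fixed $\varepsilon$, the algorithm runs in randomized polynomial time with value queries. Both constants are tight. No positive ratio can be guaranteed if the entitlements may sum to more than $1$, and improving $\alpha$ is computationally hard (Section 4.4).

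**Removing the slack.** With small entitlements, the ratio $\alpha-\varepsilon$ remains attainable at total entitlement $1$ under a mild condition (Theorem 3). In terms of the MMS, it suffices that $\varepsilon n$ agents each have $\varepsilon n$ bundles in their MMS partition that keep an $\alpha$ fraction of the share after any one good is deleted. The other agents are unrestricted. We do not remove this condition, so we do not improve the ratio $10/27$ for every instance.

**Expected quotas.** For an arbitrary monotone valuation and a target value, define an agent's quota as the expected number of randomly drawn goods she needs. We prove that quotas summing to less than $m+1$ are always compatible, and this is tight (Theorem 1). Consequently, any number of submodular agents can get an $\alpha$ fraction of their APS when their entitlements sum to at most $1/2$.

| Submodular instances | Share | Ratio |
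|---|---|---|
| Leveled, any $n$ | MMS | $2/3$ |
| Any $n$ | MMS | $10/27$ |
| $\sum b_i\le1$ | APS | $1/3$ |
| $\sum b_i\le1/2$ | APS | $\mathbf{1-1/e}$ |
| Small $b_i$, $\sum b_i\le1-\varepsilon$ | APS | $\mathbf{1-1/e-\varepsilon}$ |
| Small $b_i$, $\sum b_i\le1$, condition of Theorem 3 | MMS, APS | $\mathbf{1-1/e-\varepsilon}$ |

*Table 1. The first row is due to Christodoulou and Christoforidis (2024), and the next two to Ben Uziahu and Feige (2023). New results are in bold.*

### 1.2 Related Work

**MMS.** For submodular valuations, Barman and Krishnamurthy (2020) gave the first constant ratio. Ghodsi et al. (2022) improved it to $1/3$, and Ben Uziahu and Feige (2023) to $10/27$. Kulkarni et al. (2023) gave an upper bound of $2/3$ with two agents. Boehmer (2026) obtained a polynomial-time ratio of $2/5$ for identical valuations. Closest to our work, Chekuri et al. (2024) approach $1-1/e$ when every good is negligible compared with the shares.

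For additive valuations the ratio tends to $1$ as $n$ grows (Feige and Grinberg, 2026; Lin et al., 2026). Constant ratios are now known for subadditive valuations as well (Feige and Fine, 2026; Neogi et al., 2026).

**General monotone valuations.** Quantile shares (Babichenko et al., 2024) and their thinned version (Jain et al., 2026) also compare an agent's bundle with random bundles. They use a quantile at a fixed sampling rate, whereas we use a mean stopping time. We are not aware of an earlier statement of Theorem 1.

**Techniques.** The potential in Section 3 is that of Hart and Mas-Colell (1989), used in the spirit of non-oblivious local search (Filmus and Ward, 2014). Lemma 5 is a known form of the Rödl nibble (Pippenger and Spencer, 1989; Kahn, 1996); we prove it to make the algorithm explicit. Completing an almost complete solution from a random reserve follows Munhá Correia et al. (2023). Our final greedy step is a version of the bidding argument of Ben Uziahu and Feige (2023).

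## 2 Model and Preliminaries

**Model.** There are $n$ agents and a set $M$ of $m$ goods. An allocation gives the agents disjoint bundles; leftover goods can be assigned arbitrarily. Valuations are monotone, with $v(\emptyset)=0$. We write $v(T\mid S)=v(S\cup T)-v(S)$. A valuation is *submodular* if $v(g\mid S)\ge v(g\mid T)$ whenever $S\subseteq T$.

**Fairness.** Let $\mu_i^d$ be the maximum, over partitions of $M$ into $d$ bundles, of agent $i$'s value for the worst bundle. Her MMS is $\mu_i^n$.

**Definition 1 (Anyprice share; Babaioff et al., 2024).** A *witness* for a target $z$ at entitlement $b$ is a random bundle $B$ such that $v(B)\ge z$ always and $\Pr[g\in B]\le b$ for every good $g$. The share $\mathrm{APS}(b)$ is the largest target that has a witness.

A uniformly random bundle of a maximin partition is a witness for $\mu_i^d$ at entitlement $1/d$. Agents with target $0$ are ignored. For the others we use the *normalized valuation* $f=\min\{v/z,1\}$, which is submodular if $v$ is.

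**Random bundles.** For $y\in[0,1]^M$, the set $R(y)$ contains each good $g$ independently with probability $y(g)$. We use three standard facts about a monotone submodular $f$ with values in $[0,1]$ (Calinescu et al., 2007, 2011). In them, $B$ is a random set with marginals $\lambda$.

* **(F1)** If $y\ge\min\{1,c\lambda\}$ coordinatewise, then $\mathbb E f(R(y))\ge(1-e^{-c})\,\mathbb E f(B)$.
* **(F2)** Suppose a group of elements has total probability at most $1$. Drawing at most one of them, with the same marginals and independently of the rest, does not decrease $\mathbb E f(R(y))$.
* **(F3)** Given an explicit down-closed polytope containing $\lambda$ and a constant $\xi>0$, the continuous greedy algorithm finds a point $y$ of the polytope with $\mathbb E f(R(y))\ge\alpha\,\mathbb E f(B)-\xi$. It runs in polynomial time and succeeds with high probability.

These facts also apply when elements stand for copies of goods or for sets of goods, since the value of their union is again submodular.

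**Additive lower bounds.** Order a set $T$ disjoint from $S$. Let $w(g)$ be the marginal value of $g\in T$ given $S$ and the earlier goods of $T$, and let $w=0$ outside $T$. By submodularity, for every $Y$,
$$f(S\cup(T\setminus Y))\ge f(S\cup T)-w(Y).\tag{1}$$

## 3 Expected Quotas

In this section valuations are only monotone. Each agent has a target of at most $v_i(M)$, and a bundle is *acceptable* if it reaches that target. Draw the goods in uniformly random order. The agent's *expected quota* $t_i$ is the expected length of the shortest acceptable prefix.

**Theorem 1.** *If $\sum_i t_i<m+1$, some allocation gives every agent an acceptable bundle.*

*Proof.* Fix an agent. Let $t(A)$ be the expected number of further goods, drawn in random order from $M\setminus A$, needed to make $A$ acceptable. Put $h(A)=t(A)/(m-|A|+1)$ and $\tau=h(\emptyset)$. For unacceptable $A$, conditioning on the first draw gives
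$$(m-|A|+1)\,h(A)=1+\sum_{g\notin A}h(A+g).\tag{2}$$

Define two operators on set functions:
$$\nabla^+F(A)=\sum_{g\notin A}\bigl(F(A+g)-F(A)\bigr),\qquad \nabla^-F(A)=\sum_{g\in A}\bigl(F(A)-F(A-g)\bigr).$$
Each is a sum of operators $\nabla_g^{\pm}$ acting on one good. Operators for different goods commute, while $\nabla_g^+\nabla_g^-=\nabla_g^+$ and $\nabla_g^-\nabla_g^+=-\nabla_g^-$. Hence
$$\nabla^+\nabla^--\nabla^-\nabla^+=\nabla^++\nabla^-.\tag{3}$$

Define $\Phi$ by recursion on $|A|$ through $\Phi(\emptyset)=0$ and $\nabla^-\Phi=\tau-h$. On unacceptable sets, (2) says that $\nabla^+\nabla^-\Phi=1-h$. By (3), the function $G=\nabla^+\Phi$ therefore satisfies $G+\nabla^-G=1-\tau$ on these sets. That is,
$$(|A|+1)\,G(A)-\sum_{g\in A}G(A-g)=1-\tau.$$
Subsets of unacceptable sets are unacceptable, so induction gives $\nabla^+\Phi(A)=1-\tau$ for every unacceptable $A$.

Choose a partition of $M$ maximizing $\sum_i\Phi_i(A_i)$, and suppose $A_i$ is unacceptable. Moving one good to agent $i$ cannot increase the sum. Adding these inequalities over all goods outside $A_i$ yields
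$$1-\tau_i=\nabla^+\Phi_i(A_i)\le\sum_{j\ne i}\nabla^-\Phi_j(A_j)\le\sum_{j\ne i}\tau_j .$$
This contradicts $\sum_j\tau_j=\sum_jt_j/(m+1)<1$. ∎

The bound is tight, since agents who simply need $t_i$ goods each cannot all be served when $\sum_it_i=m+1$.

**Corollary 1.** *Consider submodular agents and numbers $\rho_i\in(0,1)$ with $\sum_ib_i\bigl(1+\ln\frac1{1-\rho_i}\bigr)\le1$. Some allocation gives each agent $i$ at least $\rho_i\,\mathrm{APS}_i(b_i)$. In particular, $\rho_i=\alpha$ is attainable when $\sum_ib_i\le1/2$.*

*Proof.* Fix an agent and call $A$ acceptable if $f(A)\ge\rho$. Let $u(A)=0$ for acceptable $A$, and otherwise let
$$u(A)=b\Bigl(1+\ln\frac{1-f(A)}{1-\rho}\Bigr).$$
Take an unacceptable $A$. Whether or not $A+g$ is acceptable, we have $u(A)-u(A+g)\ge b\,f(g\mid A)/(1-f(A))$. A witness gives $b\sum_gf(g\mid A)\ge\mathbb E f(B\mid A)=1-f(A)$. Thus
$$(m-|A|)\,u(A)\ge1+\sum_{g\notin A}u(A+g).$$
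Comparing with (2), downward induction shows $h(A)<u(A)$ on unacceptable sets. Hence $\sum_i\tau_i<1$, and Theorem 1 applies. ∎

## 4 Many Submodular Agents

For small entitlements, we now raise the bound $1/2$ of Corollary 1 to essentially $1$.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $\beta>0$ such that the following holds for submodular agents with all $b_i\le\beta$ and $\sum_ib_i\le1-\varepsilon$. Some allocation gives each agent at least $(\alpha-\varepsilon)\,\mathrm{APS}_i(b_i)$. For fixed $\varepsilon$, one can be found with high probability in polynomial time using value queries.*

A bundle $B$ is *robust* for a target $z$ if $v(B-g)\ge\alpha z$ for all $g\in B$. An agent is *$\varepsilon$-robust* if her witness is robust with probability at least $\varepsilon$.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $\beta>0$ such that the following holds for submodular agents with all $b_i\le\beta$ and $\sum_ib_i\le1$. Suppose each agent has a witness for a target $z_i$ at entitlement $b_i$, and the $\varepsilon$-robust agents have total entitlement at least $\varepsilon$. Then some allocation gives each agent at least $(\alpha-\varepsilon)z_i$.*

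If no good is worth more than $z/e$, every bundle worth at least $z$ is robust. With equal entitlements, and $\varepsilon$ rescaled where needed, we obtain the following.

**Corollary 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, each of the following can be achieved for $n$ submodular agents.*

1. *Every agent gets $(\alpha-\varepsilon)\mu_i^{d}$, where $d=\lceil(1+\varepsilon)n\rceil$.*
2. *Every agent in any prescribed set of at most $(1-\varepsilon)n$ agents gets $(\alpha-\varepsilon)\mu_i^n$.*
3. *Every agent gets $(\alpha-\varepsilon)\mu_i^n$, provided at least $\varepsilon n$ agents $j$ value each good at most $\mu_j^n/e$.*

The bundles of different witnesses may be impossible to pack. We therefore replace each witness by recombined bundles, which use every good at almost the same rate but rarely tie two particular goods together. Such bundles can be packed almost perfectly.

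### 4.1 Plans

Fix $\varepsilon$ and one agent with normalized valuation $f$, entitlement $b$ and witness $B$.

**Definition 2 (Plan).** A *plan* consists of a random set $S$, called its *core*, and a vector $y\in[0,1]^M$. Its *load* on a good $g$ is $\ell(g)=\Pr[g\in S]+y(g)$.

* It has *width* $C$ if $|S|\le C$ always and $\ell(g)\le Cb$ for every $g$.
* It has *error* $\zeta$ if the following holds for every possible core $S$. With probability at least $1-\zeta$, the set $R(y)\setminus S$ contains a set $D'$ with $f(S\cup D')\ge\alpha-\varepsilon/2$ and $f(g\mid S)\le\zeta$ for all $g\in D'$.
* A plan of width $C$ is *spread* if $\Pr[g,h\in S]\le Cb^2$ for all $g\ne h$. Otherwise it is *rigid*.

A *price vector* is a vector $p\ge0$ with $b\,p(M)=1$, so that $\mathbb E\,p(B)\le1$. The price of a plan is $p\cdot\ell$. We construct a cheap plan for every price vector and then apply duality. The first lemma turns a guarantee in expectation into a plan.

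**Lemma 1.** *Let $\zeta\in(0,1)$ and $\eta=\zeta\varepsilon^2/64$. Let $S_0$ be a random set of at most $C_0$ goods with marginals at most $C_0b$. Let $y\le C_0b$ be supported on goods of price at most $\theta$. Suppose that $p(S_0)+p\cdot y\le c$ always, and that $\mathbb E f(S_0\cup R(y))\ge\alpha-\varepsilon/8$ for independent $S_0$ and $R(y)$.*

*Then there is a plan of error $\zeta$ and price at most $c+\theta/\eta$, whose width depends only on $C_0,\varepsilon,\zeta$. It is spread if $\Pr[g,h\in S_0]\le C_0b^2$ for all $g\ne h$.*

*Proof.* Let $F(S)=\mathbb E f(S\cup R(y))$. Since $F\le1$, the event $F(S_0)\ge\alpha-\varepsilon/4$ has probability at least $\varepsilon/8$. Condition on it, and start from $S=S_0$.

Let $G(S)=\{g:f(g\mid S)>\eta\}$. While $y(G(S))\ge\varepsilon/8$, add to $S$ a good of $G(S)$ chosen with probability proportional to $y$. There are at most $1/\eta$ additions, of total price at most $\theta/\eta$. Given the past, each addition picks any particular good with probability at most $8C_0b/\varepsilon$. The bounds on price, width and pairs follow.

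For the final $S$, let $D'=R(y)\setminus(S\cup G(S))$ and $V=f(S\cup D')$. Then $\mathbb EV\ge F(S)-\varepsilon/8\ge\alpha-3\varepsilon/8$. Deleting one good of $D'$ lowers $V$ by at most $\eta\le\zeta$, and these decreases sum to at most $1$. The Efron–Stein inequality gives $\operatorname{Var}V\le\eta$. By Chebyshev's inequality, $\Pr[V<\alpha-\varepsilon/2]\le64\eta/\varepsilon^2=\zeta$. ∎

Under leveled valuations one recombines bundles of equal size. Here we recombine bundles with equal *price profiles*. The price is then bounded in every outcome, so the conditioning in Lemma 1 costs nothing.

**Lemma 2.** *Let $\varphi,\delta,\zeta\in(0,1)$ and $c\le2$, and suppose $\Pr[p(B)\le c]\ge\varphi$. There is a spread plan of error $\zeta$ and price at most $c+\delta$, whose width depends only on $\varepsilon,\varphi,\delta,\zeta$.*

*Proof.* Put $\theta=\delta\eta/2$ and $k=\lceil2/\theta\rceil$. Call a good *cheap* if its price is at most $\theta$. A bundle of price at most $c$ has at most $k$ other goods. Place them in slots $1,\dots,k$, leaving some slots empty if necessary.

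Round the price of each slot, and the total price of the cheap goods, up to multiples of $\delta/(2k+2)$. This gives a profile $(p_1,\dots,p_k,p_0)$ with sum at most $c+\delta/2$. There are boundedly many profiles, so one has probability at least $1/C_1$ for a constant $C_1$.

Consider the polytope of vectors $(x_1,\dots,x_k,y)$ with entries in $[0,\min\{1,C_1b\}]$ such that:

* $x_j$ is supported on goods of price at most $p_j$, and $x_j(M)\le1$;
* $y$ is supported on cheap goods, and $p\cdot y\le p_0$.

It contains the marginals of $B$ conditioned on the profile. Apply (F3) to obtain a point of it. Form $S_0$ by drawing at most one good according to each $x_j$, independently. By (F2), $\mathbb E f(S_0\cup R(y))\ge\alpha-\varepsilon/8$. Moreover, $p(S_0)+p\cdot y\le c+\delta/2$ always, and $\Pr[g,h\in S_0]\le(kC_1b)^2$. Lemma 1 completes the proof. ∎

A robust agent can save a fixed amount if her plan is allowed to be rigid.

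**Lemma 3.** *There is $s>0$, depending only on $\varepsilon$, with the following property. For every $\zeta\in(0,1)$ and every price vector, an $\varepsilon$-robust agent has a plan of error $\zeta$ and price at most $1-s$. Its width depends only on $\varepsilon,\zeta$.*

*Proof.* Set $\xi=\varepsilon/32$, $J=\lceil1/\xi\rceil$ and $L=J\ln(1/\xi)$, and let
$$p^*=\frac{\xi^3}8,\qquad P_0=\frac{\xi p^*}{2L},\qquad\theta_1=\frac{\xi^3P_0}4,\qquad\nu=\frac{\xi P_0}8,\qquad s=\frac{\varepsilon\nu}{10}.$$
If $\Pr[p(B)\le1-2s]\ge2s$, apply Lemma 2 with $\delta=s$. Otherwise $\Pr[p(B)>1+\nu]<\varepsilon/2$, since the opposite would give $\mathbb E\,p(B)\ge(1-2s)^2+\varepsilon\nu/2>1$. So with probability at least $\varepsilon/2$, the witness is robust and costs at most $1+\nu$.

Split each such bundle into a head $H$ and a tail $T$. If $p(B)>1/2$ and all its goods cost at most $p^*$, take $H=\emptyset$. Otherwise let $H$ consist of the goods costing more than $\theta_1$. In both cases $|H|\le2/\theta_1$. One of the following two events has probability at least $\varepsilon/4$, and we condition on it.

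**Case 1: $p(T)\ge P_0$.** Every tail good costs at most $\xi^3p(T)/4$. Condition further on $p(T)\in(P-\nu,P]$, for the most likely multiple $P$ of $\nu$. Then $P\ge P_0$ and $p(H)\le1+2\nu-P$.

Let $\lambda$ be the marginals of $T$, and put $x=(1-\xi)\lambda$. Treating each possible head as one element, (F1) and (F2) give $\mathbb E f(H\cup R(x))\ge\alpha-\xi$. Set $P'=(1-\xi/2)P$.

**Case 2: $p(T)<P_0$.** Either $p(B)\le1/2$, or some good of $H$ costs more than $p^*$. Delete the most expensive good of $H$, if there is one. Now $p(H)\le1+\nu-p^*$, and robustness gives $f(H\cup T)\ge\alpha$.

Let $T_1,\dots,T_J$ be independent copies of $T$. By symmetry and submodularity, $\mathbb E f(T\mid T_1\cup\dots\cup T_J)\le1/(J+1)$. Hence $\mathbb E f(H\cup T_1\cup\dots\cup T_J)\ge\alpha-\xi$. Let $\lambda$ be the marginals of $T$, and put $x=\min\{1,L\lambda\}$. Applying (F1) for each fixed $H$ gives $\mathbb E f(H\cup R(x))\ge\alpha-2\xi$. Set $P'=p^*/2$.

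In both cases $p(H)+P'\le1-2\nu$. Let $\theta=\nu\eta$. Let $y$ be the restriction of $x$ to goods of price at most $\theta$, and let $R^+$ be the part of $R(x)$ on the other goods.

The quantity $p(R^+)+p\cdot y$ exceeds $P'$ with probability at most $\xi$. In Case 1 this is Chebyshev's inequality, as the mean is at most $(1-\xi)P$ and the variance is at most $\xi^3P^2/4$. In Case 2 it is Markov's inequality, as the mean is at most $LP_0=\xi P'$.

Let $S_0=H$ when the quantity exceeds $P'$, and $S_0=H\cup R^+$ otherwise. Then $S_0$ has bounded size, and its marginals and the entries of $y$ are $O(b)$. Also $p(S_0)+p\cdot y\le1-2\nu$ always, and $\mathbb E f(S_0\cup R(y))\ge\alpha-3\xi$. Lemma 1 gives a plan of price at most $1-\nu\le1-s$. ∎

**Lemma 4.** *Let $\delta,\zeta\in(0,1)$.*

1. *Every agent has a finite lottery over spread plans of error $\zeta$ whose expected load on each good is at most $(1+\delta)b$. The width depends only on $\varepsilon,\delta,\zeta$.*
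2. *Every $\varepsilon$-robust agent has a finite lottery over plans of error $\zeta$ whose expected load on each good is at most $(1-s/2)b$. The width depends only on $\varepsilon,\zeta$.*

*Proof.* The vectors $bp$ are exactly the probability distributions on $M$, and plans of width $C$ satisfy $0\le\ell/b\le C$. Suppose every price vector admits such a plan of price at most $c$. The multiplicative weights method (Arora et al., 2012) then produces $O_{C,\xi}(\log(m+1))$ plans whose average load on each good is at most $(c+\xi)b$, for any $\xi>0$.

For the first claim, Markov's inequality gives $\Pr[p(B)\le1+\delta/3]\ge\delta/4$, so Lemma 2 supplies $c=1+2\delta/3$. For the second, use Lemma 3. ∎

### 4.2 From Plans to Allocations

In a hypergraph with edge weights $t$, the *degree* of a vertex, or of a pair of vertices, is the total weight of the edges containing it.

**Lemma 5.** *For all $k$ and $\delta\in(0,1)$ there is $\omega>0$ with the following property. Suppose edges have at most $k$ vertices, degrees are at most $1-\delta$, and pair degrees are at most $\omega$. Then one can sample, in polynomial time, a matching that contains each edge $e$ with probability at least $(1-\delta)t(e)$.*

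*Proof.* Let $L=\lceil2k/\delta^2\rceil$ and let $d(x)$ be the degree of $x$. Define
$$q_0(x)=1,\qquad q_{j+1}(x)=q_j(x)\exp\Bigl(-\frac{d(x)}{Lq_j(x)}\Bigr),\qquad q_j(U)=\prod_{x\in U}q_j(x).$$
Since $q_{j+1}(x)\ge q_j(x)-d(x)/L$, we have $q_j(x)\ge\delta$ for $j\le L$.

Let $X_0$ contain all vertices. In round $j=0,\dots,L-1$, each edge $e\subseteq X_j$ fires a Poisson number of times with mean $t(e)/(Lq_j(e))$, independently. Keep the firings that meet no other firing of the round. Delete the vertices of all fired edges to obtain $X_{j+1}$.

We claim that $\Pr[U\subseteq X_j]=(1+o(1))q_j(U)$ as $\omega\to0$, uniformly over sets $U$ of any fixed size. Assume this for $j$ and condition on $U\subseteq X_j$. Let $\Lambda$ be the total firing rate of the edges meeting $U$.

Edges meeting $U$ twice contribute $O(\omega)$ to $\Lambda$. An edge with $e\cap U=\{x\}$ lies in $X_j$ with probability $(1+o(1))q_j(e)/q_j(x)$. For two such edges that are disjoint outside $U$, these events are asymptotically uncorrelated, by the induction hypothesis. The remaining pairs of edges have total product weight $O(\omega)$. So $\Lambda$ has mean $\sum_{x\in U}d(x)/(Lq_j(x))+o(1)$ and variance $o(1)$. The set $U$ survives with probability $\mathbb E e^{-\Lambda}$, which proves the claim for $j+1$.

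Finally, $e$ is kept in round $j$ with probability
$$\frac{t(e)}{Lq_j(e)}\Pr[e\subseteq X_{j+1}]\ge(1-o(1))\,\frac{t(e)}L\,e^{-\delta/2}.$$
Summing over the rounds proves the lemma. ∎

**Proposition 4.1.** *Let $\sigma\in(0,1)$, $\delta=\sigma/10^4$, $C\ge K\ge1$ and $\gamma\ge0$ satisfy $200K\gamma\le\varepsilon^2$ and $K\gamma^2\le\delta$. There is $\beta>0$ such that the following holds when all $b_i\le\beta$ and $\sum_ib_i\le1$. Suppose each agent has a finite lottery over plans of width $C$, and:*

1. *each good has expected total load at most $1-\sigma$;*
2. *each agent's plan has expected error at most $\delta$;*
3. *rigid cores have at most $K$ goods, each agent draws a rigid plan with probability at most $\gamma$, and rigid plans put expected total load at most $\gamma$ on each good;*
4. *$\mathbb E f_i(R(5b_i\mathbf 1))\ge0.95$ for every $i$.*

*Then some allocation has $f_i(A_i)\ge\alpha-\varepsilon$ for all $i$. If $\gamma=0$, it can be found in randomized polynomial time.*

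*Proof.* All $o(1)$ terms are uniform as $\beta\to0$ with the other parameters fixed.

**Step 1: Drawing the plans.** The agents draw plans $(\pi_i,y_i)$ independently, where $\pi_i$ is the distribution of the core. Let $W$ consist of the goods whose total load exceeds $1-3\sigma/4$, or whose load from rigid plans exceeds $2\gamma$. Each agent contributes at most $C\beta$ to a load. By Chebyshev's inequality,
$$\Pr[g\in W\mid\text{plan of }i]=o(1)\quad\text{for all }g,i.\tag{4}$$

Each agent $j$ with a rigid plan now draws her core $S_j$. Put $S_j=\emptyset$ for the other agents, and let $Z=\bigcup_jS_j$.

Next, label the goods independently of each other and of these cores. Every good enters a *reserve* $Q$ with probability $\sigma/4$. A good $g\notin W$ instead enters a set $D_i$ with probability $y_i(g)$, for each $i$, and is *open* with the remaining probability. For the analysis only, add each $g\in W$ to each $D_i$ independently with probability $y_i(g)$. Given all plans and cores, $D_i$ is then distributed as $R(y_i)$.

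Agent $i$ receives $D_i\setminus(W\cup Z)$. Call a core $S$ *sufficient* for her if adding it gives value at least $\alpha-\varepsilon$. Let $X$ be the set of open goods outside $Z$.

**Step 2: Most cores are sufficient.** Fix all plans, an agent $i$ with error $\zeta$, and a possible core $S$. If her plan is rigid, condition on $S_i=S$. If it is spread, assume $S\cap W=\emptyset$ and condition on $S\subseteq X$. In either case $D_i\setminus S$ keeps its distribution. The other agents' cores stay independent of it and of each other, and their marginals grow by a factor of at most $1+o(1)$.

With probability at least $1-\zeta$, there is a set $D'\subseteq D_i\setminus S$ as in Definition 2. Choose it by a fixed rule and take the weights $w$ from (1). They sum to at most $1$, and each is at most $\zeta$. The core is sufficient unless $w(W)>\varepsilon/4$ or $w(Z\setminus W)>\varepsilon/4$.

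Given $i$'s plan and $S$, the weights are independent of $W$. So by (4), the first event has probability $o(1)$ on average over the other plans. For the second, $w(Z\setminus W)\le\sum_{j\ne i}w(S_j\setminus W)$. The summands are independent, each is at most $K\zeta$, and their total mean is at most $3\gamma\le\varepsilon/8$. By Chebyshev's inequality, the second event has probability at most $192K\gamma\zeta/\varepsilon^2\le\zeta$.

Thus, on average over the other plans, the core is insufficient with probability at most $2\zeta+o(1)$.

An agent with a rigid plan is *served* if her core is sufficient and meets no other $S_j$. Any given agent draws a rigid plan and has such a conflict with probability at most $\gamma\cdot K\gamma\le\delta$.

**Step 3: Matching the spread cores.** Keep the plans fixed. Form a hypergraph with an edge $e=\{i\}\cup S$ for each spread agent $i$ and each of her possible cores $S$ that avoids $W$. Regard agents as always belonging to $X$. Write $\pi(e)=\pi_i(S)$, and give $e$ the random weight
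$$t(e)=\pi(e)\,\frac{\mathbf 1[e\subseteq X]}{\Pr[e\subseteq X]}.$$
For a set $U\subseteq M\setminus W$ of bounded size,
$$\Pr[U\subseteq X]=(1+o(1))\,e^{-a(U)}\prod_{g\in U}\Pr[g\text{ is open}],\qquad a(U)=\sum_j\Pr[S_j\cap U\ne\emptyset].\tag{5}$$
Here $a(U)\le2\gamma|U|$, and each good is open with probability at least $\sigma/2$. These probabilities are therefore bounded below by a constant, so $t(e)=O(\pi(e))$. The plans are spread, so pair degrees are at most $C\beta$ under $\pi$ and $O(\beta)$ under $t$.

Given $x\in X$, the expected $t$-degree of a vertex $x$ is its $\pi$-degree divided by $\Pr[x\in X]$. This is at most $1$. For agents that is immediate. For goods it follows from $\Pr[g\in X]\ge1-\sigma/4-\sum_iy_i(g)-a(\{g\})$ and the definition of $W$.

To bound the variance, put $\kappa(h,h')=\sum_j\Pr[h,h'\in S_j]$ for distinct goods outside $W$. Put $\kappa(h,h)=1$ for every vertex, and $\kappa=0$ otherwise. Every row of $\kappa$ sums to at most $1+2K\gamma\le2$. Observe that
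$$a(U)+a(U')-a(U\cup U')-a(U\cap U')\le\sum_{h\in U\setminus U',\;h'\in U'\setminus U}\kappa(h,h').$$
Together with (5), this shows that any edges $e,e'$ through $x$ satisfy
$$\mathbb E[t(e)t(e')\mid x\in X]\le\frac{\pi(e)\pi(e')}{\Pr[x\in X]^2}\Bigl(1+o(1)+O\Bigl(\sum_{h\in e-x,\;h'\in e'-x}\kappa(h,h')\Bigr)\Bigr).$$
The diagonal of $\kappa$ covers edges that share a second vertex. Summed over $e,e'$, the last term is $O(\beta)$, by the bounds on row sums and pair degrees. So the conditional variance of each degree is $o(1)$, and each degree exceeds $1+\delta$ with probability $o(1)$.

Delete the edges through vertices of degree above $1+\delta$, and the edges with insufficient cores. By (4), Step 2 and $t=O(\pi)$, a spread agent with error $\zeta$ retains expected weight at least $1-2\zeta-o(1)$. Multiply the weights by $1-2\delta$ and apply Lemma 5. The matched agents are *served* with their cores.

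Altogether, each agent is unserved with probability at most $2\delta+\delta+3\delta+o(1)\le7\delta$. With probability at least $1/2$, the unserved agents have total entitlement at most $14\delta$.

**Step 4: Serving everyone else.** Fix an agent $i$ and let $N_i=\lfloor\sigma/(20b_i)\rfloor\ge\sigma/(40b_i)$. Split $Q$ into $N_i$ parts by assigning each good to a uniformly random part. By assumption 4, each part has expected value at least $0.95$. The values of the parts are negatively associated, so Hoeffding's bound applies (Dubhashi and Ranjan, 1998). They sum to at least $0.9N_i$, except with probability $e^{-\Omega(N_i)}$.

Take the weights $w$ from (1) in each part, with $S=\emptyset$. Removing $Z$ costs at most $\sum_jw(S_j)$. The reserve is independent of the plans and cores, so this is a sum of independent terms in $[0,K]$ with mean at most $\gamma N_i$. By the Chernoff bound it is at most $0.1N_i$, except with probability $e^{-\Omega(N_i/K)}$.

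Since $\sum_ie^{-\Omega(1/b_i)}=o(1)$, with probability $1-o(1)$ every agent $i$ has $N_i$ disjoint subsets of $Q\setminus Z$ of total value at least $0.8N_i$. With probability $1/2-o(1)$, this and the conclusion of Step 3 both hold.

Give the unserved agents new, empty bundles $A_i$, and call such an agent *active* while $f_i(A_i)<\alpha$. Repeatedly choose an active agent $i$ and a remaining good $g\in Q\setminus Z$ maximizing the bid $b_if_i(g\mid A_i)$, and give $g$ to $i$. The winning bids of an agent $j$ sum to at most $b_j$, so all winning bids sum to at most $14\delta$.

Suppose $i$ is still active when the goods run out. By submodularity, the winning bid for each good $g$ was at least $b_if_i(g\mid A_i)$, where $A_i$ is her final bundle. Hence
$$14\delta\ge b_i\sum_{g\in Q\setminus Z}f_i(g\mid A_i)\ge b_i(0.8-\alpha)N_i\ge\frac{\sigma}{240}.$$
This contradicts $\delta=\sigma/10^4$, so every agent is served.

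When $\gamma=0$, each $\Pr[e\subseteq X]$ is an explicit product, and the hypergraph has $O(nm^C)$ edges. All steps then take polynomial time. The outcome can be checked, so repetition succeeds with high probability. ∎

### 4.3 Proofs of the Main Theorems

By (F1), an agent with a witness satisfies $\mathbb E f_i(R(5b_i\mathbf 1))\ge1-e^{-5}>0.99$. So assumption 4 of Proposition 4.1 holds for her.

*Proof of Theorem 2.* Take $\sigma=\varepsilon/2$, $\gamma=0$ and $K=1$. Lemma 4 gives lotteries over spread plans of error $\sigma/10^4$, with expected loads at most $(1+\varepsilon/2)b_i$. The expected total load is at most $(1+\varepsilon/2)(1-\varepsilon)\le1-\sigma$. Proposition 4.1 proves existence.

For the algorithm, first suppose the targets are given. Lemma 2 uses the witness only to show that some profile works, so we try all profiles. In Lemma 1, we estimate $F$ within $\varepsilon/64$ on each of the polynomially many possible sets $S_0$. We keep those whose estimate is at least $\alpha-\varepsilon/4+\varepsilon/64$, and accept the profile if the kept sets have probability at least $\varepsilon/16$. With high probability, the right profile is accepted and every accepted profile yields a valid plan, of at most twice the width. Thus Lemma 4 runs in polynomial time.

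It remains to find the targets. A positive APS is the value of a bundle, so it lies in $[v_i(g),m\,v_i(g)]$ for some good $g$. Try all positive targets $v_i(g)(1+\varepsilon)^j$ with $0\le j\le\log_{1+\varepsilon}m$. A target *passes* if its lottery is constructed and the expectation in assumption 4, estimated within $0.02$, is at least $0.97$.

With high probability, every target up to the APS passes, and every passing target meets the assumptions of Proposition 4.1. Use each agent's largest passing target, ignoring agents who have none. The resulting ratio is at least $(\alpha-\varepsilon)/(1+\varepsilon)\ge\alpha-2\varepsilon$. Running the algorithm with $\varepsilon/2$ proves the theorem. ∎

*Proof of Theorem 3.* Take the lotteries from the second part of Lemma 4, with error $\zeta_1=\varepsilon s/(8\cdot10^4)$. Let $K$ be their width, which depends only on $\varepsilon$. Choose $\gamma>0$ with
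$$200K\gamma\le\varepsilon^2\qquad\text{and}\qquad K\gamma\le\frac{\varepsilon s}{4\cdot10^4}.$$
Put $\sigma=\gamma\varepsilon s/4$ and $\delta=\sigma/10^4$, so that $K\gamma^2\le\delta$.

Each $\varepsilon$-robust agent uses that lottery with probability $\gamma$. In all other cases, agents use lotteries from the first part of Lemma 4, with error $\delta/2$ and expected loads at most $(1+\sigma)b_i$. The expected total load on a good is at most
$$1+\sigma-\gamma\varepsilon s/2=1-\sigma.$$
Each agent's expected error is at most $\gamma\zeta_1+\delta/2=\delta$. Rigid plans are drawn with probability at most $\gamma$ and contribute expected total load at most $\gamma$. Proposition 4.1 applies. ∎

### 4.4 Upper Bounds

The bound on the total entitlement cannot exceed $1$. Take $d$ goods and $d+1$ additive agents of entitlement $1/d$ who value each good at $1$. Every share equals $1$, and someone gets nothing. The ratio is also optimal for efficient algorithms.

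**Corollary 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the algorithmic statement of Theorem 2 is false with any larger constant in place of $\alpha$, even for identical valuations.*

*Proof.* Khot et al. (2008) consider $d$ agents with a common submodular valuation. For every $\xi>0$, they show that it is NP-hard to distinguish instances where all agents can get value $1$ from those where every allocation has average value at most $\alpha+\xi$.

Suppose $\alpha+4\varepsilon$ could replace $\alpha$, for some small $\varepsilon>0$. Run the algorithm on $\lfloor(1-\varepsilon)d\rfloor$ agents of entitlement $1/d$. In the first case, and for $d$ above some constant $d_0$, it finds total value at least $(\alpha+3\varepsilon)\lfloor(1-\varepsilon)d\rfloor>(\alpha+\varepsilon)d$.

For $d\le d_0$, truncate the valuation at $1$ and allocate uniformly at random. In the first case, sampling each of the $d$ optimal bundles at rate $1/d$ closes at least a $1/d$ fraction of the remaining gap to $1$ in expectation. The expected average value is thus at least $1-(1-1/d)^d$, which exceeds $\alpha$ by a constant depending only on $d_0$. For small enough $\xi$, we distinguish the two cases for every $d$. ∎

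## 5 Conclusion and Discussion

With many agents and arbitrarily small slack, general submodular valuations admit a ratio approaching $1-1/e$, close to the $2/3$ known under leveledness. Quotas, read as expected stopping times, extend to all monotone valuations and any number of agents.

The main open question is whether $(1-1/e-o(1))$-MMS allocations always exist without slack. By Theorem 3, it remains to treat instances in which almost every MMS bundle of almost every agent contains a good worth more than $1/e$ of her share. Such instances can be exactly tight, for example when $2n$ goods must be divided into $n$ pairs. The exchange argument of Christodoulou and Christoforidis handles this case under leveledness, and it is a natural starting point in general.
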